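\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\Gs}{\mathsf G}
\newcommand{\Hs}{\mathsf H}
\newcommand{\Vs}{\mathsf V}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Ov}{\operatorname{O}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\operatorname{ALG}}
\newcommand{\dom}{\operatorname{dom}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}
\title{Aligning a Bounded-Degree Graph with a Random Graph:\\ the Stable Threshold and a Separation from Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
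We study the alignment of an arbitrary $n$-vertex graph $G$ of bounded degree with an Erd\H{o}s--R\'enyi graph of density $n^{-1/\rho}$, where $\rho>1$ is fixed. We show that an explicit combinatorial parameter of $G$ gives the overlap attainable by stable algorithms, a class containing normalized low-degree polynomials and algorithms of small average sensitivity. The characterization covers stability parameters up to a small power of $n$. It is sharp up to $\varepsilon n$ edges, an arbitrarily small change of $\rho$, and a quasi-polynomial change of the stability parameter. We then use it to separate stable algorithms from efficient ones. For suitable $\rho$ and $G$, with high probability, the naive greedy algorithm preserves all but $o(n)$ edges of $G$, while any given normalized polynomial of degree at most a small power of $n$ loses a constant fraction of them.
\end{abstract}

\section{Introduction and main results}
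The \emph{graph alignment problem} asks for a bijection between the vertex sets of two graphs that maps as many edges as possible to edges. It contains the Hamilton cycle problem, so it is NP-hard, and one turns to random inputs.

Du, Gong and Huang \cite{DGH23} studied two independent Erd\H{o}s--R\'enyi graphs of the same density. They found that greedy procedures are nearly optimal in a sparse regime. In a dense regime, online algorithms stop at a fraction $\sqrt{8/9}$ of the optimal centered overlap, and stable algorithms cannot approach the optimum with very high probability. Their discussion raises two general questions. What exactly can stable algorithms achieve? And do greedy procedures account for everything that other efficient methods can do?

Many arguments in \cite{DGH23} freeze one graph and use only the randomness of the other. We take this as the model, and allow the frozen graph to be \emph{any} graph of bounded degree. In this setting we determine the threshold of stable algorithms graph by graph. We show that a greedy procedure always attains it, and that a greedy procedure can exceed it.

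Formally, fix $\Delta\ge3$ and $\rho>1$. Let $G$ be a deterministic graph of maximum degree at most $\Delta$ on a set $V$ of size $n$. Let
\[
\Gs\sim\mathbf G(n,p),\qquad p=n^{-1/\rho},
\]
be a random graph on another set $\Vs$ of size $n$. An \emph{alignment} is an injection $\pi$ from a subset $\dom\pi\subset V$ to $\Vs$. Let $F_\pi$ be the graph on $V$ formed by the edges of $G$ that $\pi$ maps to edges of $\Gs$. The \emph{overlap} is $\Ov(\pi)=e(F_\pi)$. Completing $\pi$ to a bijection can only increase it.

For a graph $F$ and disjoint vertex sets $U,A$, write $e_F(U)$ for the number of edges inside $U$, and put
\[
e_F(U\mid A)=e_F(U\cup A)-e_F(A).
\]
This counts the edges inside $U$ or between $U$ and $A$. Asymptotic notation refers to $n\to\infty$ and is uniform in $G$.

Our first statement locates the optimum. Call $F$ \emph{$\rho$-sparse} if $e_F(U)\le\rho(|U|-1)$ for every nonempty $U$, and define
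\[
\OPT_\rho(G)=\max\{e(F):F\subset G\text{ is $\rho$-sparse}\}.
\]

\begin{thm}\label{thm-info}
Fix $1\le\rho_-<\rho<\rho_+$. With probability $1-o(1)$,
\[
\OPT_{\rho_-}(G)\le\max_\pi\Ov(\pi)\le\OPT_{\rho_+}(G)+o(n).
\]
\end{thm}

The lower bound is a known consequence of \cite{FKNP21}; see also \cite{KMP24}. We include the theorem as a benchmark and now turn to algorithms. An algorithm may depend on $G$ in any way. It maps $\Gs$ and an independent seed $\omega$ to an alignment.

\begin{definition}[Stable algorithms]
An algorithm is \emph{$D$-stable} if there is a score function $\Phi=\Phi(\Gs,\omega)\in\mathbb R^{V\times\Vs}$ such that the output $\pi$ always satisfies $\Phi_{v,\pi(v)}\ge1$ for all $v\in\dom\pi$, and
\begin{equation}\label{eq-stable}
\Eb\|\Phi(\Gs)\|^2+\Eb\sum_{e\in E(\Gs)}\|\Phi(\Gs)-\Phi(\Gs-e)\|^2\le Dn.
\end{equation}
Here $\|\cdot\|$ is the Frobenius norm, and the same seed is used for $\Gs$ and $\Gs-e$.
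\end{definition}

\begin{remark}\label{rmk-poly}
The definition places no limit on running time, and it covers two familiar classes.

(i) Take for $\Phi$ the $0/1$ matrix of $\pi$. Then \eqref{eq-stable} bounds the sensitivity of the output to the deletion of a random edge, in the spirit of \cite{VY21}.

(ii) Suppose the entries of $\Phi$ are polynomials of degree at most $d$ in the edge indicators of $\Gs$, \emph{normalized} by $\Eb\|\Phi\|^2\le Cn$ as in \cite{GJW24,Wein22}. Then any rule for selecting an alignment among the entries that are at least $1$ is $C(2d+1)$-stable. Conversely, a $D$-stable algorithm of type (i) can be replaced by a normalized polynomial of degree $d$, at an expected cost of at most $8\Delta Dn/d$ edges. Both facts are checked in Appendix~\ref{app}.
\end{remark}

The threshold of stable algorithms comes from adding one local requirement to sparsity.

\begin{definition}[Flexible graphs]
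Let $F$ be a graph on $V$. A set $T\subset V$ is \emph{$\rho$-safe} in $F$ if
\[
e_F(U\mid V\setminus T)\le\rho|U|\qquad\text{for all }U\subset T.
\]
We call $F$ \emph{$(\rho,s)$-flexible} if it is $\rho$-sparse and each of its edges has an endpoint in a $\rho$-safe set of size at most $s$. Define
\[
\ALG_{\rho,s}(G)=\max\{e(F):F\subset G\text{ is $(\rho,s)$-flexible}\}.
\]
\end{definition}

Informally, a safe set can be embedded afresh while all other vertices stay in place. Sparsity, safety and flexibility all survive the deletion of edges. The quantity $\ALG_{\rho,s}(G)$ increases with $s$ and equals $\OPT_\rho(G)$ at $s=n$. Our main result is as follows.

\begin{thm}\label{thm-main}
Fix $\Delta\ge3$, $1\le\rho_-<\rho<\rho_+$ and $\varepsilon\in(0,1)$. There are constants $c,C>0$ such that the following hold for all large $n$, all $G$ of maximum degree at most $\Delta$, and all integers $1\le s\le n^c$.

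\noindent\emph{(i)} There is an $\exp(C\log^2(2s))$-stable algorithm, with the $0/1$ matrix of its output $\pi$ as score function, such that
\[
\Eb\big(\ALG_{\rho_-,s}(G)-\Ov(\pi)\big)_+\le\varepsilon n.
\]
Given a largest $(\rho_-,s)$-flexible subgraph of $G$, it runs in time $n^{O(s)}$.

\noindent\emph{(ii)} The output $\pi$ of every $D$-stable algorithm satisfies
\[
\Eb\big(\Ov(\pi)-\ALG_{\rho_+,s}(G)\big)_+\le\Big(\frac{5D}{s}+o(1)\Big)n,
\]
where the $o(1)$ term does not depend on $G$, $s$, $D$ or the algorithm.
\end{thm}

\begin{remark}
Up to the slack in $\rho$ and $\varepsilon$, the two parts match when $D$ and $s$ range over constants. They also match when $\log D$ and $\log s$ range over powers of $\log\log n$. By Remark~\ref{rmk-poly}, the same is true with polynomial degree in place of $D$.

The algorithm in (i) is greedy: it places blocks of at most $s$ vertices and never revises a choice. Taking $s=\lceil5D/\varepsilon\rceil\le n^c$, we see that any $D$-stable algorithm is matched in expectation, up to $3\varepsilon n$ edges, by a greedy algorithm with running time $n^{O(D/\varepsilon)}$ and any slightly larger $\rho$. This greedy algorithm is non-uniform, since it receives a subgraph of $G$ as advice. We do not claim that this subgraph can be found efficiently.
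\end{remark}

The parameter is often easy to evaluate, as the next proposition illustrates.

\begin{proposition}\label{prop-examples}
\emph{(i)} If deleting $\varepsilon n$ edges splits $G$ into components of size at most $s$, then $\ALG_{\rho,s}(G)\ge\OPT_\rho(G)-\varepsilon n$.

\noindent\emph{(ii)} If $\rho\ge\Delta-1+1/s$, then $\ALG_{\rho,s}(G)=e(G)$.

\noindent\emph{(iii)} If $\Delta/2<\rho<\Delta-1$, there is $\delta>0$ such that a uniformly random $\Delta$-regular graph $G$ satisfies, with high probability, $\OPT_\rho(G)=e(G)$ and $\ALG_{\rho,s}(G)\le e(G)-\delta n$ for all $s\le\delta n$.
\end{proposition}

Part (i) applies with $s=s(\varepsilon,\Delta)$ to planar graphs \cite{LT80}, so for them stable algorithms are nearly optimal. For random regular graphs, stable algorithms need a polynomially larger density to embed almost all edges than existence requires.

It is tempting to read Theorem~\ref{thm-main}-(ii) as a prediction for all efficient algorithms. Our last result shows that this prediction is false. The \emph{naive greedy algorithm} of \cite{DDG22,DGH23} visits the vertices of $G$ in a prescribed order. It maps each one to an unused vertex of $\Vs$ that preserves the most edges to earlier vertices, breaking ties arbitrarily.

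\begin{thm}\label{thm-sep}
There are integers $k,\Delta$ and, for each large $n$, an ordered $n$-vertex graph $G$ of maximum degree at most $\Delta$, such that the following hold for every fixed $\rho\in(k,k+1/100)$.

\noindent\emph{(i)} With high probability the naive greedy algorithm achieves overlap $e(G)-o(n)$.

\noindent\emph{(ii)} There is $c>0$ such that the output $\pi$ of every $n^c$-stable algorithm satisfies
\[
\Pb\big[\Ov(\pi)\ge e(G)-n/1000\big]=o(1).
\]
In particular this holds for normalized polynomials of degree at most $n^{c/2}$.
\end{thm}

The graph in Theorem~\ref{thm-sep} is designed for the purpose, and its constants are large (we take $k=10^{10}$). The only random input is the ordinary graph $\Gs$. Our results do not cover graphs $G$ of growing degree, and in particular they say nothing about the dense regime of \cite{DGH23}.

\subsection{Backgrounds and related works}
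\noindent\textbf{Alignment and embedding in random graphs.}
For two independent graphs of density $n^{-\alpha}$ with $1/2<\alpha<1$, Ding, Du and Gong \cite{DDG22} gave a polynomial-time approximation scheme based on matching small blocks greedily. Their work and \cite{DGH23} are the closest predecessors of ours. The optimum has since been studied for two random regular graphs \cite{DM26} and for two very sparse random graphs \cite{Forests}.

Whether $\mathbf G(n,p)$ contains a given bounded-degree graph is a classical question \cite{AF92,Rio00,FKNP21}. The exponent $1/(\Delta-1)$ in Proposition~\ref{prop-examples} already appears in the almost-spanning universality theorem of Conlon, Ferber, Nenadov and \v{S}kori\'c \cite{CFNS17}. Safe sets, and the closures used in Section~\ref{sec-hard}, are adapted from the theory of extensions of Shelah and Spencer \cite{SS88}.

\smallskip
\noindent\textbf{Stable algorithms for random optimization.}
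Lower bounds for stable algorithms usually rest on the overlap-gap property of Gamarnik and Sudan \cite{GS17}. It was adapted to low-degree polynomials in \cite{GJW24,Wein22}, and sharp or strong forms were obtained in \cite{HS21,HS25,Sel25}. These proofs follow an algorithm along a path or a tree of correlated inputs. Ours compares $\Gs$ only with the graphs $\Gs-e$, and this allows it to treat every $G$ at once. Its conclusion, that stable algorithms find only locally movable solutions, is similar in spirit to the result of \cite{GHLS26} on isolated perceptron solutions.

\smallskip
\noindent\textbf{Limits of the low-degree heuristic.}
Li and Schramm \cite{LS24} showed that the shortest path problem has the overlap-gap property although it is easy. Polynomials of logarithmic degree still solve that problem in sparse random graphs, and they asked how expressive such polynomials are for non-planted optimization. For hypothesis testing, several failures of low-degree predictions are now known \cite{BLRS26,JV26,Mao26}. Theorem~\ref{thm-sep} gives a failure in a non-planted optimization problem. It persists up to polynomial degree, it concerns constant-factor approximation, and the successful algorithm uses no algebra.

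\subsection{Proof overview}
Section~\ref{sec-info} proves Theorem~\ref{thm-info} by a first moment bound and a spread estimate.

Section~\ref{sec-algo} proves Theorem~\ref{thm-main}-(i). We turn the overlapping safe sets of a flexible graph into $O(\log(2s))$ rounds of disjoint blocks. The blocks of a round are placed in parallel. Since there are few rounds, the effect of deleting an edge cannot spread far.

Section~\ref{subsec-hard} proves Theorem~\ref{thm-main}-(ii). Suppose a stable algorithm maps $f\in E(G)$ to $e\in E(\Gs)$. Deleting $e$ disturbs few of its scores. If no small safe set touches $f$, then $e$ must lie in a small closure of the vertices that score highly near $f$ on the input $\Gs-e$. We take this closure in a denser random graph $\Hs\supset\Gs$. Thus $e$ belongs to a short list computed from $\Gs-e$ and $\Hs$. However, an edge on such a list is no more likely to belong to $\Gs$ than any other edge of $\Hs$. Hence this can happen for only $o(n)$ edges $f$.

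Section~\ref{subsec-sep} proves Theorem~\ref{thm-sep}. We build a graph that can be embedded one vertex at a time, but not in $O(\log n)$ rounds of small blocks.

\section{The informational threshold}\label{sec-info}
\subsection{Informational negative result}
The upper bound in Theorem~\ref{thm-info} follows from the next lemma, which we use again in Section~\ref{sec-hard}.

\begin{lemma}\label{lem-sparse}
Fix $\rho_+>\rho$. With probability $1-o(1)$, for every alignment $\pi$ the graph $F_\pi$ can be made $\rho_+$-sparse by deleting $o(n)$ edges.
\end{lemma}
\begin{proof}
Call a vertex set $U$ of a graph \emph{dense} if it is connected and spans more than $\rho_+(|U|-1)$ edges. By summing over components, a graph without dense sets is $\rho_+$-sparse. Put $\gamma=\rho_+/\rho-1$ and $t_0=\lceil1+3/\gamma\rceil$.

The graph $G$ has at most $n\Delta^{2t}$ connected sets of size $t$, each spanning at most $\Delta t$ edges. So the probability that some $F_\pi$ has a dense set of size greater than $t_0$ is at most
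\[
\sum_{t>t_0}n\Delta^{2t}\,2^{\Delta t}\,n^t\,p^{\rho_+(t-1)}
=\sum_{t>t_0}n^2(\Delta^22^\Delta)^t\,n^{-\gamma(t-1)}=o(1).
\]
For $2\le t\le t_0$, the expected number of dense $t$-sets in $\Gs$ is $O(n^tp^{\rho_+(t-1)})=O(n^{1-\gamma})$. With high probability these sets cover $o(n)$ vertices. Deleting the edges of $F_\pi$ at the preimages of those vertices destroys all remaining dense sets.
\end{proof}

\subsection{Informational positive result}
A random subset $Y$ of a finite set is \emph{$q$-spread} if $\Pb[S\subset Y]\le q^{|S|}$ for every $S$. We use the following theorem \cite[Theorem 1.6 and Remark 2.2]{FKNP21}. There is an absolute constant $K_0$ such that, if $Y$ is $q$-spread and $|Y|\le\ell$, then a binomial random subset of density $K_0q\log\ell$ contains a possible value of $Y$, with probability tending to one as $\ell\to\infty$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm-info}]
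Let $F\subset G$ be $\rho_-$-sparse, and let $Y$ be the image of $E(F)$ under a uniform bijection $V\to\Vs$. Let $S$ be an edge set covering $v$ vertices and forming $j$ components, so that $v\le2(v-j)$. If $\Pb[S\subset Y]>0$, then $|S|\le\rho_-(v-j)$. There are at most $n^j\Delta^{v-j}$ embeddings of $S$ in $F$. Each agrees with the inverse of the random bijection with probability $(n-v)!/n!\le(\mathrm e/n)^v$. Hence
\[
\Pb[S\subset Y]\le(\mathrm e^2\Delta/n)^{v-j}\le(\mathrm e^2\Delta/n)^{|S|/\rho_-}.
\]
Since $p\gg n^{-1/\rho_-}\log n$, the quoted theorem with $\ell=\Delta n$ gives a copy of $F$ in $\Gs$ with high probability.
\end{proof}

\section{Algorithmic positive result via a greedy algorithm}\label{sec-algo}
In this section we prove Theorem~\ref{thm-main}-(i).

\subsection{Framework of the algorithm}
\begin{definition}[Schedules]
A \emph{$(\rho,s,L)$-schedule} for a graph $F$ on $V$ is a partition of $V$ into \emph{rounds} $V_1,\dots,V_L$, and of each round into \emph{blocks} of size at most $s$, with two properties. No edge joins different blocks of the same round, and
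\begin{equation}\label{eq-schedule}
e_F(U\mid V_1\cup\dots\cup V_{j-1})\le\rho|U|\qquad\text{for all $j$ and all }U\subset V_j.
\end{equation}
\end{definition}

We construct schedules with exponential clocks, a device familiar from low-diameter decompositions \cite{MPX13}.

\begin{lemma}\label{lem-schedule}
Let $F\subset G$ be $(\rho,s)$-flexible and let $\gamma\in(0,1)$. In time $n^{O(s)}$ one can sample a subgraph of $F$, together with a $(\rho,s,L)$-schedule for it, such that $L\le3+\gamma^{-1}\log(\Delta s/\gamma^2)$ and the expected number of deleted edges is at most $3\gamma\Delta n$.
\end{lemma}
\begin{proof}
By exhaustive search, choose for each edge a safe set of size at most $s$ that touches it. This gives at most $\Delta n/2$ sets $T_i$. Give them independent rate-one exponential variables $\xi_i$. Put $\tau(v)=\min\{\xi_i:v\in T_i\}$, with $\tau(v)=\infty$ if $v$ lies in no $T_i$. Call $v$ \emph{regular} if $\gamma/(\Delta s)\le\tau(v)\le1/\gamma$.

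The first round consists of the non-regular vertices, as singleton blocks. Group the regular vertices into rounds by the value of $\lfloor\gamma^{-1}\log\tau(v)\rfloor$, with larger values first, and into blocks by the value of $\tau(v)$. The number of rounds is as claimed. Delete all edges at non-regular vertices with finite $\tau$, and all edges between different blocks of one regular round.

No edge of $F$ has $\tau=\infty$ at both ends, so the first round now spans no edge. The block on which $\tau=\xi_i$ is contained in $T_i$. Its remaining neighbors in earlier rounds have $\tau>\xi_i$, so they lie outside $T_i$. Safety of $T_i$ gives \eqref{eq-schedule} for subsets of this block. Summing over blocks gives \eqref{eq-schedule} in general.

It remains to count the deleted edges. The expected number of vertices with $\tau<\gamma/(\Delta s)$ is at most $\sum_i|T_i|\gamma/(\Delta s)\le\gamma n$. The expected number with $1/\gamma<\tau<\infty$ is at most $\mathrm e^{-1/\gamma}n\le\gamma n$. Together they cost at most $2\gamma\Delta n$ edges.

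If $uv$ joins different blocks of one regular round, then $\tau(u)<\tau(v)<\mathrm e^\gamma\tau(u)$, up to exchanging $u$ and $v$. On this event $\tau(u)$ equals $\min\{\xi_i:u\in T_i,\ v\notin T_i\}$, and this minimum is independent of $\tau(v)$. The logarithm of an exponential variable of any rate has density at most $1$. So each edge is deleted in this way with probability at most $2\gamma$, at a total cost of at most $\gamma\Delta n$.
\end{proof}

Assume $s\le n^c$ with $c\le(1-\rho_-/\rho)/4$, and put $\eta=\varepsilon/(14\Delta)$. Apply Lemma~\ref{lem-schedule} with $\gamma=\eta$ to a largest $(\rho_-,s)$-flexible subgraph of $G$. We condition on the result and call it $F$. Subdivide the rounds, keeping blocks intact, until each has at most $\eta^2n$ vertices. This preserves \eqref{eq-schedule} and adds at most $2/\eta^2$ rounds. Then discard final rounds containing between $\eta n$ and $2\eta n$ vertices in total. Let $L=O(\log(2s))$ be the number of rounds that remain.

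Define $p_0\ge p/L$ by $1-p=(1-p_0)^L$. For each pair $e$ of vertices of $\Vs$, the seed contains an independent $p_0$-random subset $\Lambda_e$ of $\{1,\dots,L\}$, conditioned to be nonempty. The \emph{layers}
\[
\Gs_j=\{e\in E(\Gs):j\in\Lambda_e\},\qquad1\le j\le L,
\]
are then independent samples of $\mathbf G(n,p_0)$. For each block $B$, the seed also contains an independent uniform ordering of all injections $B\to\Vs$.

\medskip
\noindent\textbf{The algorithm.} Start from the empty alignment $\pi$. For $j=1,\dots,L$, do the following.
\begin{enumerate}
\item Let $Z\subset\Vs$ be the set of unused vertices. For a block $B\subset V_j$, an injection $\phi:B\to Z$ \emph{requires} the images under $\pi\cup\phi$ of the edges counted by $e_F(B\mid\dom\pi)$. It is \emph{valid} if all these pairs belong to $\Gs_j$.
\item Each block of $V_j$ \emph{proposes} its first valid injection, if it has one.
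\item Extend $\pi$ by matching each $v\in V_j$ to its proposed image, provided no other vertex of $V_j$ proposed the same image.
\end{enumerate}

The running time is $n^{O(s)}$. We always have $|Z|\ge\eta n$, and every edge of $F$ inside $\dom\pi$ is preserved.

\subsection{Analysis of the algorithm: the overlap}
\begin{proposition}\label{prop-overlap}
In round $j$, the expected number of vertices of $V_j$ left unmatched is at most $(8\eta+o(1))|V_j|$.
\end{proposition}
\begin{proof}
Condition on the earlier rounds. Put $z=|Z|$ and $\theta=s^2p_0^{-\rho_-}/z$. Our choice of $c$ gives $s\theta=o(1)$.

Let $B,B'$ be blocks of $V_j$, possibly equal, and let $\phi,\phi'$ be independent uniform injections of them into $Z$. Put $U=\{v\in B:\phi(v)\in\phi'(B')\}$. A union bound gives, for $v\in B$ and $t\ge1$,
\begin{equation}\label{eq-U}
\Pb[|U|=t]\le\Big(\frac{s^2}z\Big)^t,\qquad
\Pb[v\in U,\ |U|=t]\le\frac{|B'|}{z}\Big(\frac{s^2}z\Big)^{t-1}.
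\end{equation}
Let $g$ be the number of pairs required by both $\phi$ and $\phi'$. Such a pair comes from an edge inside $U$, or from an edge between $U$ and a common neighbor of $B$ and $B'$ in $\dom\pi$. So $g\le\rho_-|U|$ by \eqref{eq-schedule}. If there is no such common neighbor and $U\ne\emptyset$, sparsity gives $g\le\rho_-(|U|-1)$.

Let $N_B$ be the number of valid injections of $B$. Taking $B'=B$, we get
\[
\frac{\Eb N_B^2}{(\Eb N_B)^2}=\Eb\,p_0^{-g}\le\sum_{t\ge0}\theta^t\le1+2\theta.
\]
Call $B$ \emph{rich} if $N_B\ge\Eb N_B/2$. By Chebyshev's inequality this fails with probability at most $8\theta$.

Now let $v\in B$ and $B'\ne B$. Given $\Gs_j$, the proposals are independent and uniform among the valid injections. Therefore
\[
\Pb[B,B'\text{ are rich and }B'\text{ also proposes the image of }v]\le4\,\Eb\big[\mathbf 1_{v\in U}\,p_0^{-g}\big].
\]
By \eqref{eq-U}, this is at most $8|B'|/z$ if the blocks have no common neighbor in $\dom\pi$. It is at most $8\theta$ for each of the other blocks $B'$, of which there are at most $\Delta^2s$. The sum over $B'$ is at most $8|V_j|/z+8\Delta^2s\theta\le8\eta+o(1)$.

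The only unmatched vertices not yet counted lie in rich blocks and collide only with blocks that are not rich. They have distinct proposed images, so they are no more numerous than the vertices of the blocks that are not rich. The proposition follows.
\end{proof}

Relative to $\ALG_{\rho_-,s}(G)$, we lose in expectation at most $3\eta\Delta n$ edges in Lemma~\ref{lem-schedule}, at most $2\eta\Delta n$ in the discarded rounds, and at most $9\eta\Delta n$ at unmatched vertices. The total is at most $\varepsilon n$.

\subsection{Analysis of the algorithm: stability}
Let $\operatorname d(\pi,\pi')$ count the vertices at which two alignments differ, including those matched in only one of them.

\begin{proposition}\label{prop-stability}
The output satisfies $\Eb\sum_{e\in E(\Gs)}\operatorname d(\pi(\Gs),\pi(\Gs-e))\le(6\Delta s)^Ln$.
\end{proposition}
\begin{proof}
Changing the proposal of one vertex affects the outcome for at most two other vertices of its round: one at the old image and one at the new image. So changing the proposals of $b$ blocks changes the outcome of the round on at most $3sb$ vertices.

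First delete an edge $e$ from the layer $\Gs_j$ alone. In round $j$, only proposals that require $e$ change. Summed over $e\in\Gs_j$, the distance after this round is therefore at most $3s\Delta|V_j|$.

Consider a later round $i$, and condition on the earlier rounds of both runs. Let $d$ be their current distance and $Z,Z'$ their unused sets, so that $|Z\triangle Z'|\le2d$. At most $\Delta d$ blocks have a neighbor at which the runs differ. For any other block, an injection into $Z\cap Z'$ is valid in both runs or in neither. Its two proposals thus agree unless one of them uses a vertex of $Z\triangle Z'$.

The layer $\Gs_i$ and the orderings for round $i$ are independent of the past, and their law is invariant under permutations of $Z$. Hence in the first run a given vertex of $Z$ is proposed by at most $|V_i|/|Z|\le1$ blocks in expectation. The same holds for $Z'$ in the second run. So the expected distance after round $i$ is at most $d+3s(\Delta+2)d\le6\Delta sd$.

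It follows that the expected final distance, summed over $j$ and $e\in\Gs_j$, is at most $\frac12(6\Delta s)^Ln$.

To delete $e$ from $\Gs$, delete it from $\Gs_1,\dots,\Gs_L$ in turn. Just before the $j$-th deletion, the layers have their original law conditioned on $e\notin\Gs_1\cup\dots\cup\Gs_{j-1}$. This event has probability at least $1-p\ge1/2$. The triangle inequality now gives the claim.
\end{proof}

The $0/1$ matrices of two alignments have squared distance at most $2\operatorname d(\pi,\pi')$. So the algorithm is $D$-stable with $D=1+2(6\Delta s)^L\le\exp(C\log^2(2s))$. This proves Theorem~\ref{thm-main}-(i).

\section{Hardness results via edge deletion}\label{sec-hard}
\subsection{Stable algorithms find only flexible subgraphs}\label{subsec-hard}
We prove Theorem~\ref{thm-main}-(ii). Fix constants $\rho<\rho_1<\rho_2<\rho_3<\rho_+$ and put
\[
\gamma=\frac1\rho-\frac1{\rho_1},\quad
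\kappa=\frac12\Big(\frac1{\rho_1}-\frac1{\rho_2}\Big),\quad
K=\frac{\rho_3}{\rho_3-\rho_2},\quad
\zeta=\frac{\rho_+-\rho_3}\Delta,\quad
M=n^{\min(\gamma,\kappa)/2}.
\]
Let $R$ be the least integer with $(1+\zeta)^R>s$. Then $\Delta^R\le\Delta s^{\log\Delta/\log(1+\zeta)}$. So we may choose $c>0$ such that
\begin{equation}\label{eq-c}
s\,\Delta^{R+2}=o(M)\qquad\text{uniformly for }s\le n^c.
\end{equation}

Sample $\Hs\sim\mathbf G(n,q)$ with $q=n^{-1/\rho_1}$. Obtain $\Gs$ by keeping each edge of $\Hs$ independently with probability $r=p/q=n^{-\gamma}$. The algorithm sees only $\Gs$. Call $\Hs$ \emph{admissible} if $e_\Hs(W)\le\rho_2|W|$ whenever $|W|\le n^\kappa$.

\begin{lemma}\label{lem-closure}
The graph $\Hs$ is admissible with probability $1-o(1)$. If it is, then every $W\subset\Vs$ with $|W|\le M$ has a superset $\overline W$ such that $e_\Hs(\overline W)\le\rho_2KM$ and
\begin{equation}\label{eq-closed}
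e_\Hs(U\mid\overline W)\le\rho_3|U|\qquad\text{for all }U\subset\Vs\setminus\overline W\text{ with }|U|\le M.
\end{equation}
\end{lemma}
\begin{proof}
For $t\le n^\kappa$, the probability that some $t$-set spans at least $\lceil\rho_2t\rceil$ edges is at most
\[
n^t(2tq)^{\rho_2t}\le\big(2^{\rho_2}n^{-\rho_2\kappa}\big)^t.
\]
The sum over $t\ge1$ is $o(1)$.

For the second claim, start from $W$ and keep adding a set $U$ that violates \eqref{eq-closed} for the current set. Suppose the current set has size at most $KM$. The next set $W'$ then has size at most $(K+1)M\le n^\kappa$. By construction and admissibility,
\[
\rho_3(|W'|-|W|)\le e_\Hs(W')\le\rho_2|W'|,
\]
so in fact $|W'|\le K|W|\le KM$. The process therefore stops at a set with both properties.
\end{proof}

We fix a rule that makes $\overline W$ a function of $W$ and $\Hs$. Consider a $D$-stable algorithm with score function $\Phi$. Its seed is independent of $(\Gs,\Hs)$ and is omitted from the notation.

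For $f\in E(G)$, let $B_i(f)$ be the set of vertices within distance $i$ in $G$ of an endpoint of $f$. For a graph $\mathsf X$ on $\Vs$, put
\[
W_f(\mathsf X)=\{a\in\Vs:\Phi_{v,a}(\mathsf X)\ge1/2\text{ for some }v\in B_R(f)\}.
\]
Let $P(\mathsf X,\Hs)$ consist of the edges of $\Hs$ that lie inside $\overline{W_f(\mathsf X)}$ for some $f$ with $|W_f(\mathsf X)|\le M$. If $\Hs$ is not admissible, let $P(\mathsf X,\Hs)$ be empty. In all cases $|P(\mathsf X,\Hs)|\le\Delta\rho_2KMn$.

\begin{lemma}\label{lem-switch}
The expected number of edges $e\in E(\Gs)$ with $e\in P(\Gs-e,\Hs)$ is $o(n)$.
\end{lemma}
\begin{proof}
Condition on the seed, on $\Hs$ with $e\in E(\Hs)$, and on $\Gs-e$. Then $e$ belongs to $\Gs$ with probability $r$. When it does not, $\Gs-e=\Gs$. Hence
\[
\Pb[e\in E(\Gs),\ e\in P(\Gs-e,\Hs)]=\frac r{1-r}\,\Pb[e\notin E(\Gs),\ e\in P(\Gs,\Hs)].
\]
The sum over all pairs $e$ is at most $2r\,\Eb|P(\Gs,\Hs)|=O(rMn)=o(n)$.
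\end{proof}

Let $\pi$ be the output on $\Gs$, and write $F=F_\pi$. Call $f\in E(F)$ \emph{good} if its image $e=\pi(f)$ satisfies
\begin{equation}\label{eq-good}
\|\Phi(\Gs)-\Phi(\Gs-e)\|^2\le\frac s4,\qquad
\sum_{v\in B_R(f)}\sum_{a\in\Vs}\Phi_{v,a}(\Gs)^2\le\frac M{16},\qquad
e\notin P(\Gs-e,\Hs).
\end{equation}
Distinct edges of $F$ have distinct images, and each vertex lies in $B_R(f)$ for at most $\Delta^{R+2}$ edges $f$. So by \eqref{eq-stable}, Lemma~\ref{lem-switch} and \eqref{eq-c}, the expected number of edges of $F$ that are not good is at most
\begin{equation}\label{eq-bad}
\frac{4Dn}s+\frac{16\Delta^{R+2}Dn}{M}+o(n)\le\Big(\frac{5D}s+o(1)\Big)n.
\end{equation}
The following deterministic statement is the main step.

\begin{proposition}\label{prop-key}
If $\Hs$ is admissible, then every good edge has an endpoint in a set of size at most $s$ that is $\rho_+$-safe in $F$.
\end{proposition}
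\begin{proof}
Let $f$ be good and put $e=\pi(f)$. Define
\[
J=\{v\in\dom\pi:\Phi_{v,\pi(v)}(\Gs-e)<1/2\}.
\]
Since $\Phi_{v,\pi(v)}(\Gs)\ge1$, the first condition in \eqref{eq-good} gives $|J|\le s$.

Choose $A$ to maximize $e_F(A)-\rho_+|A|$ subject to $V\setminus J\subset A\subset V$. Adding vertices to $A$ cannot increase this quantity. This says exactly that $V\setminus A$, a subset of $J$, is $\rho_+$-safe. Removing vertices of $J$ cannot increase it either, so
\begin{equation}\label{eq-rigid}
e_F(U\mid A\setminus U)\ge\rho_+|U|\qquad\text{for all }U\subset A\cap J.
\end{equation}
It remains to show that $f$ has an endpoint outside $A$. Suppose both endpoints lie in $A$.

Let $W=W_f(\Gs-e)$. The first two conditions in \eqref{eq-good} give
\[
|W|\le4\sum_{v\in B_R(f)}\sum_{a}\Phi_{v,a}(\Gs-e)^2\le8\Big(\frac M{16}+\frac s4\Big)\le M,
\]
so $\overline W$ is defined. For $0\le i\le R$, put
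\[
U_i=\{v\in A\cap B_i(f)\cap\dom\pi:\pi(v)\notin\overline W\}.
\]
These sets increase with $i$, and they lie in $J$ by the definition of $W$. By the third condition in \eqref{eq-good}, the edge $e$ does not lie inside $\overline W$. Hence $U_0\ne\emptyset$.

Let $i<R$. By \eqref{eq-rigid}, at least $\rho_+|U_i|$ edges of $F$ lie inside $A$ and touch $U_i$. The other endpoint of such an edge lies in $U_i$, in $\pi^{-1}(\overline W)$, or in $U_{i+1}\setminus U_i$. Edges of the first two kinds are mapped injectively to edges counted by $e_\Hs(\pi(U_i)\mid\overline W)$. By \eqref{eq-closed} there are at most $\rho_3|U_i|$ of them. Therefore
\[
\Delta\,|U_{i+1}\setminus U_i|\ge(\rho_+-\rho_3)|U_i|,
\]
that is, $|U_{i+1}|\ge(1+\zeta)|U_i|$. We obtain $s\ge|J|\ge|U_R|\ge(1+\zeta)^R>s$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}-(ii)]
With probability $1-o(1)$, the graph $\Hs$ is admissible and the conclusion of Lemma~\ref{lem-sparse} holds. The complementary event contributes $o(n)$ to the expectation, because $\Ov(\pi)\le\Delta n$. On the main event, delete from $F$ the edges that are not good and the $o(n)$ edges given by Lemma~\ref{lem-sparse}. By Proposition~\ref{prop-key}, the remaining graph is $(\rho_+,s)$-flexible. So it has at most $\ALG_{\rho_+,s}(G)$ edges, and \eqref{eq-bad} completes the proof.
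\end{proof}

\subsection{A graph on which greedy beats stable algorithms}\label{subsec-sep}
We now prove Theorem~\ref{thm-sep}. The construction draws on two older ideas. One is the use of one-way gadgets for degree peeling \cite{AM84}; we build ours from expanders so that they also resist blocks. The other is the use of acyclic graphs with edges at all scales, as in depth-robust graphs \cite{EGS75} and in gap instances for the maximum acyclic subgraph problem \cite{CMM07,GMR08}.

\subsubsection{The construction}
Put $k=10^{10}$, $\delta=1/100$ and $\Delta=k^2+k$. Let $h$ be the largest integer with $(k+1)h4^h\le n$, and put $N=2^h$ and $m=h2^h$. Then $kmN\ge n/9$.

By Friedman's theorem \cite{Fri08}, for large $m$ there is a $k$-regular graph $\Gamma$ on $[m]$ whose nontrivial eigenvalues have absolute value at most $2\sqrt k$. For each $x\in\{0,1\}^h$, form a \emph{cluster} from a copy $I_x$ of $[m]$ and a copy $O_x$ of $[m]\times[k]$. Join $i\in I_x$ to $(i',t)\in O_x$ whenever $ii'\in E(\Gamma)$. Each vertex of $O_x$ has $k$ neighbors in $I_x$, and each vertex of $I_x$ has $k^2$ neighbors in $O_x$. The centered biadjacency matrix has operator norm at most $2\sqrt k\cdot\sqrt k$, so
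\begin{equation}\label{eq-mixing}
\Big|e(X,Y)-\frac km|X||Y|\Big|\le2k\sqrt{|X||Y|}\qquad\text{for }X\subset I_x,\ Y\subset O_x.
\end{equation}

Order $\{0,1\}^h$ lexicographically. If $x<y$ first differ in position $j$, add $k2^j$ edges from $O_x$ to $I_y$, called \emph{wires}. Each cluster meets $\sum_{j=1}^h2^{h-j}k2^j=km$ wires. So we can attach them in such a way that each vertex of $O_x$ meets at most one wire and each vertex of $I_x$ meets at most $k$. There are $kmN/2$ wires in all.

Add isolated vertices to reach $n$ vertices, and call the result $G$. Its maximum degree is at most $\Delta$. Order its vertices cluster by cluster, with $I_x$ before $O_x$ and the isolated vertices last. Then every vertex has at most $k$ earlier neighbors.

\begin{proof}[Proof of Theorem~\ref{thm-sep}-(i)]
Fix $\varepsilon>0$. Let $Z$ be the set of the last $\lceil\varepsilon n\rceil$ vertices of $\Vs$ used by the algorithm. Suppose that at least $\varepsilon n$ of the steps before these fail to preserve all edges to earlier neighbors. The set of earlier neighbors of a vertex meets fewer than $\Delta^2$ other such sets. So we can select $\varepsilon n/\Delta^2$ failed steps for which these sets are pairwise disjoint. Their images are disjoint subsets of $\Vs\setminus Z$ of size at most $k$, none of which has a common neighbor in $Z$.

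There are at most $(n+2)^n$ choices of $Z$ and such a family of subsets. Each has the stated property with probability at most $\exp(-p^k\varepsilon^2n^2/\Delta^2)$. Since $\rho>k$, we have $p^kn^2\gg n\log n$, and the union bound is $o(1)$. So with high probability at most $k(2\varepsilon n+1)$ edges are lost.
\end{proof}

\subsubsection{Flexible subgraphs miss many edges}
We first show that a labeling of the clusters with few values cannot increase along most wires.

\begin{lemma}\label{lem-entropy}
Let $x\mapsto\lambda_x$ be a real function on $\{0,1\}^h$ with at most $L$ values. The fraction of wires, say from $O_x$ to $I_y$, for which $\lambda_x<\lambda_y$ is at most $1/2+\sqrt{2\log L/h}$.
\end{lemma}
\begin{proof}
Each position $j$ accounts for the same number of wires. So the clusters of a uniform wire can be sampled as follows. Choose $j\in[h]$ and $w\in\{0,1\}^{j-1}$ uniformly. Then let $x$ and $y$ be independent uniform strings with prefixes $w0$ and $w1$.

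Let $\mu_w$ be the law of $\lambda$ at a uniform string with prefix $w$. Of two independent samples from $\mu_w$, the first is smaller with probability at most $1/2$. Hence, with $b$ a uniform bit,
\[
\Pb[\lambda_x<\lambda_y]\le\tfrac12+2\,\Eb\operatorname{TV}(\mu_{wb},\mu_w).
\]
By the chain rule, $h\,\Eb\operatorname{KL}(\mu_{wb}\,\|\,\mu_w)$ is the entropy of $\lambda$ at a uniform string, which is at most $\log L$. Pinsker's and Jensen's inequalities finish the proof.
\end{proof}

\begin{proposition}\label{prop-deep}
For large $n$ and $s\le m/k$, we have $\ALG_{k+\delta,s}(G)\le e(G)-kmN/50$.
\end{proposition}
\begin{proof}
Suppose not. Lemma~\ref{lem-schedule}, with a small constant $\gamma$, gives a subgraph $F\subset G$ that misses at most $kmN/40$ edges and has a $(k+\delta,s,L)$-schedule with $L=O(h)$. Let $\ell(v)$ be the round of $v$. Applying \eqref{eq-schedule} to singletons, and then to the sets $T\cap V_j$, gives two facts.
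\begin{itemize}
\item[(a)] Each vertex has at most $k$ neighbors in $F$ in earlier rounds.
\item[(b)] For any $T\subset V$, at most $(k+\delta)|T|$ edges of $F$ lie inside $T$ or join a vertex of $T$ to a vertex of an earlier round.
\end{itemize}
Let $b_x$ be the number of edges of $G$ that touch $O_x$ and are missing from $F$. Every edge touches exactly one set $O_x$, so $\sum_xb_x\le kmN/40$.

Let $X_x$ consist of $\lceil\delta m\rceil$ vertices of $I_x$ with the largest values of $\ell$. Put
\[
\lambda_x=\min_{v\in X_x}\ell(v),\qquad Y_x=\{u\in O_x:\ell(u)\le\lambda_x\}.
\]
Fewer than $\delta m$ vertices of $I_x$ have $\ell>\lambda_x$. We will show that $\lambda$ increases along most wires.

\smallskip
\noindent\emph{Step 1: $Y_x$ is small.} An edge of $G$ between $X_x$ and $Y_x$ is missing from $F$, or leads from $X_x$ to an earlier round, or lies inside a block. By (a), the first two cases account for at most $b_x+km$ edges. By \eqref{eq-mixing} and Cauchy--Schwarz, the third accounts for at most
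\[
\sum_{B}\Big(\frac km|B\cap I_x||B\cap O_x|+2k\sqrt{|B\cap I_x||B\cap O_x|}\Big)\le k^2s+2k^{3/2}m\le km+2k^{3/2}m.
\]
On the other hand, \eqref{eq-mixing} gives $e(X_x,Y_x)\ge k\delta|Y_x|-2k^{3/2}m$. So $k\delta|Y_x|\le b_x+6k^{3/2}m$. With our values of $k$ and $\delta$, this yields
\begin{equation}\label{eq-Y}
|Y_x|\le b_x+\delta km.
\end{equation}

\noindent\emph{Step 2: few wires are reversed.} Let $w_x$ be the number of wires $uv$ with $u\in O_x\setminus Y_x$ and $\ell(v)<\ell(u)$. Apply (b) to $T=\{v\in I_x\cup O_x:\ell(v)>\lambda_x\}$. It counts each of these wires that belongs to $F$. It also counts each cluster edge of $F$ at $O_x\setminus Y_x$, because the other endpoint lies in $T$ or in an earlier round. Thus
\[
k|O_x\setminus Y_x|+w_x-b_x\le(k+\delta)\big(|O_x\setminus Y_x|+\delta m\big),
\]
and therefore
\begin{equation}\label{eq-w}
w_x\le b_x+3\delta km.
\end{equation}

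\noindent\emph{Step 3: conclusion.} A wire from $u\in O_x$ to $v\in I_y$ satisfies
\[
\lambda_x<\ell(u)\le\ell(v)\le\lambda_y,
\]
unless $u\in Y_x$, or it is counted by $w_x$, or $\ell(v)>\lambda_y$. The last case concerns at most $\delta km$ wires for each $y$. By \eqref{eq-Y} and \eqref{eq-w}, the number of exceptional wires is at most $2\sum_xb_x+5\delta kmN\le kmN/10$. So $\lambda$ increases along at least $4/5$ of the wires. Since $\log L=o(h)$, this contradicts Lemma~\ref{lem-entropy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sep}-(ii)]
Apply Theorem~\ref{thm-main}-(ii) with $\rho_+=k+\delta$ and $s=\lfloor n^{2c}\rfloor$, where $c\le1/6$ is small enough. Then $s\le m/k$ for large $n$, and Proposition~\ref{prop-deep} gives $\ALG_{\rho_+,s}(G)\le e(G)-n/450$. For $D=n^c$, the expected excess of $\Ov(\pi)$ over this value is $o(n)$. Markov's inequality proves the claim. The statement about polynomials follows from Remark~\ref{rmk-poly}.
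\end{proof}

\appendix
\section{Complementary proofs}\label{app}
\subsection{Proof of the claims in Remark~\ref{rmk-poly}}
Fix the seed and expand $\Phi$ in the orthonormal basis $\prod_{e\in S}(\Gs_e-p)/\sqrt{p(1-p)}$, where $\Gs_e$ is the indicator of the edge $e$. Then
\[
\Eb\sum_{e\in E(\Gs)}\|\Phi(\Gs)-\Phi(\Gs-e)\|^2=\frac1{1-p}\sum_S|S|\,\|\widehat\Phi(S)\|^2.
\]
If $\Phi$ has degree at most $d$ and $p\le1/2$, this is at most $2d\,\Eb\|\Phi\|^2$. Averaging over the seed proves the first claim.

Conversely, let the $0/1$ matrix $\Pi$ of an alignment $\pi$ satisfy \eqref{eq-stable}, and let $\Pi'$ be its truncation to degree $d$. The same identity gives $\Eb\|\Pi-\Pi'\|^2\le Dn/d$. Take $\Phi=2\Pi'$, so that $\Eb\|\Phi\|^2\le4n$. Among the entries with $\Phi_{v,a}\ge1$, keep those that are alone in their row and column. The indicator of $\Phi_{v,a}\ge1$ differs from $\Pi_{v,a}$ in at most $4\|\Pi-\Pi'\|^2$ entries. Each such entry spoils at most two pairs of $\pi$. So the expected loss is at most $8\Delta Dn/d$ edges.\qed

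\subsection{Proof of Proposition~\ref{prop-examples}}
(i) Delete the given edges from a largest $\rho$-sparse subgraph. Every component of a $\rho$-sparse graph is $\rho$-safe, so the result is $(\rho,s)$-flexible.

(ii) For nonempty $U$ we have
\[
e_G(U)\le\min\Big\{\frac{\Delta|U|}2,\binom{|U|}2\Big\}\le\frac{\Delta+1}2(|U|-1).
\]
So $G$ is $\rho$-sparse, and its components are safe. Every vertex lies in a component with fewer than $s$ vertices, or in a connected set $T$ of size $s$. In the second case, a set $U\subset T$ touches at least $|U|$ edges of a spanning tree of $T$ if $U\ne T$, and $s-1$ of them if $U=T$. Each such edge is either counted twice in the degree sum of $U$ or not counted in $e_G(U\mid V\setminus T)$. Hence $e_G(U\mid V\setminus T)\le(\Delta-1+1/s)|U|$, and $T$ is safe.

(iii) Put $\gamma=(\Delta-1-\rho)/2$. We use two facts that hold with high probability. First, $G$ is $\Delta$-connected \cite[Section 7.6]{Bol01}. Second, for some constant $\beta\in(0,1/4)$, at least $(\Delta-2-2\gamma)|T|$ edges leave every set $T$ with $|T|\le2\beta n$ \cite[Theorem 4.16]{HLW06}.

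The first fact gives $e_G(U)\le\frac\Delta2(|U|-1)$ for every nonempty $U\ne V$. Also $e(G)\le\rho(n-1)$ for large $n$. So $G$ is $\rho$-sparse.

Let $F\subset G$ be $(\rho,s)$-flexible with $s\le\beta n$ and $e(F)\ge e(G)/2$. Its safe sets of size at most $s$ cover at least $n/4$ vertices. So some union $T=T_1\cup\dots\cup T_j$ of them has size between $\beta n$ and $2\beta n$. By safety, at most $\rho\,|T_i\setminus\bigcup_{i'<i}T_{i'}|$ edges of $F$ touch $T_i$ and no earlier set. Thus at most $\rho|T|$ edges of $F$ touch $T$. By the second fact, at least $(\Delta-1-\gamma)|T|$ edges of $G$ touch $T$. So $F$ misses at least $\gamma\beta n$ edges, and we may take $\delta=\beta\min(1,\gamma)$.\qed

\end{document}
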